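\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sh}{^{\sharp}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\new}[1]{{\em #1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\title[A max-plus method of lines]{A max-plus method of lines for Hamilton-Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The published error bounds for the max-plus finite element method blow up when the time step tends to zero on a fixed mesh. We show that the method nevertheless has a limit, a max-plus analogue of the method of lines. On the torus, this holds for any family of uniformly Lipschitz and semiconvex finite elements and any family of test functions. For finite families, the limit is a piecewise affine flow on a tropical polytope. Its velocity is explicit, and it can be integrated exactly, for all times, in finitely many steps. The number of steps can be exponential, but on bounded horizons it is polynomially bounded for quadratic elements and test functions on a regular grid of an interval. With suitably scaled quadratics on a periodic mesh of size $h$, the flow approximates Lipschitz viscosity solutions within $O(\sqrt h)$ for every locally Lipschitz Hamiltonian, convex or not. In contrast, the max-plus linear method of Fleming and McEneaney becomes convex in time in this limit, and so cannot converge in general.
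\end{abstract}
\maketitle

\section{Introduction}
Our starting point is the finite horizon optimal control problem
\begin{equation}\label{problem}
v(x,t)=\sup\Big\{\int_0^t\ell(x(s),u(s))\,ds+\phi(x(t))\Big\},
\qquad \dot x=f(x,u),\quad x(0)=x .
\end{equation}
To avoid boundary conditions, we let the state vary in the torus $X=\R^n/\Z^n$. The controls are measurable, with values in a compact set $U$. The maps $f$ and $\ell$ are continuous, and Lipschitz in $x$ uniformly in $u$, and $\phi$ is Lipschitz. The \new{value function} $v$ is then the viscosity solution of
\begin{equation}\label{HJ}
\partial_t v=H(x,\nabla v),\qquad v(\cdot,0)=\phi ,
\end{equation}
with $H(x,\xi)=\max_{u}(\ell(x,u)+\xi\cdot f(x,u))$. The \new{evolution semigroup} $S^t:\phi\mapsto v(\cdot,t)$ commutes with suprema and with the addition of constants. In other words, it is \new{max-plus linear}~\cite{KM}.

Fleming and McEneaney~\cite{FM} used this property to approximate $v(\cdot,t)$ by a combination $\max_i(w_i+\lambda_i)$ of given functions $w_i$, with a max-plus linear recursion for the vector $\lambda$. Akian, Gaubert and Lakhoua~\cite{AGL04} added a family of test functions $z_j$ and obtained a Petrov-Galerkin scheme, the \new{max-plus finite element method}. One step of length $\delta$ replaces $\lambda$ by
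\begin{equation}\label{game}
(F_\delta\lambda)_i=\inf_j\Big(-A_{ji}+\sup_k\big(B^\delta_{jk}+\lambda_k\big)\Big).
\end{equation}
Here $A_{ji}=\scal{z_j}{w_i}$, the number $B^\delta_{ji}$ is $\scal{z_j}{S^\delta w_i}$ or an approximation of it, and $\scal zw=\sup_X(z+w)$. Thus $F_\delta$ is the dynamic programming operator of a zero-sum game. On a mesh of size $h$, the error bounds of~\cite{AGL04,AGL05,AGL08} have order $\sqrt\delta+h/\delta$ or $\delta+h/\delta$.

A classical Galerkin method is usually obtained in the opposite order. One first discretizes in space, which gives an ordinary differential equation for the coefficients, and one chooses a time step afterwards. This is the \new{method of lines}. In this paper we ask whether there is such an equation behind~\eqref{game}. Does $F_\delta^{\lfloor t/\delta\rfloor}$ converge as $\delta\to0$, when the finite elements and the test functions are fixed? If so, what is the limit, and does it still approximate~\eqref{HJ}? The bounds above say nothing about this regime, and we know of no earlier study of the limit.

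Theorem~\ref{th-product} shows that the limit exists for uniformly Lipschitz and semiconvex finite elements and arbitrary test functions. Both families may be infinite. The limit is the maximal subsolution of a semi-discrete variational problem. For finite families, Theorem~\ref{th-flow} gives the differential equation explicitly and shows that each trajectory has finitely many affine pieces on $[0,\infty)$. The method can therefore be run with no time step at all. Theorem~\ref{th-monge} bounds the number of pieces on $[0,T]$ under a Monge condition, which holds for quadratic elements and test functions on the line. Example~\ref{ex-exp} shows that this number can be exponential in general.

The nonlinearity of~\eqref{game} is essential here. For any finite family of elements, the scheme of Fleming and McEneaney becomes convex in $t$ as $\delta\to0$ (Proposition~\ref{prop-linear}), so that it fails even for the transport equation. The max-plus linearity of $S^t$, on the other hand, is not needed. With quadratic elements and test functions, Theorem~\ref{th-error} gives an error of order $\sqrt h$ for any Lipschitz solution of~\eqref{HJ} and any locally Lipschitz Hamiltonian. This is the order obtained by Crandall and Lions~\cite{CL} for monotone finite differences. The estimates of~\cite{AGL04,AGL05,AGL08} require a convex Hamiltonian and a semiconvex solution.

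Theorem~\ref{th-product} is a product formula for a semigroup and a projector. Such formulae hold for convex gradient flows in Hilbert spaces~\cite{KaMa}, but they can fail even for linear operators~\cite{MS}. In games with vanishing stage duration~\cite{Sorin,SV}, the one-stage operator tends to the identity, whereas $F_\delta$ tends to a nonlinear projector. Our proof combines convexity in $\delta$ with a one-sided form of the nonlinear Chernoff estimate~\cite{MO}. The finiteness of the number of pieces is proved by adapting the lexicographic argument of Gurvich, Karzanov and Khachiyan for mean payoff games~\cite{GKK}; see also~\cite{Ohl}. Value functions with finitely many affine pieces also occur in one-clock priced timed games~\cite{HIM}, and Example~\ref{ex-exp} transposes a construction of Fearnley, Ibsen-Jensen and Savani for those games~\cite{FIS}.

\section{Preliminaries on residuation and max-plus finite elements}
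This section fixes the notation. The constructions are those of~\cite{CGQ,AGL04}.

\subsection{Kernel operators and projectors}
All norms of functions and matrices are sup-norms. A map which is monotone and commutes with the addition of constants is nonexpansive~\cite{CT}. This applies to all the operators below.

A bounded real matrix $A=(A_{ji})_{j\in J,\,i\in I}$ defines a max-plus linear operator from $\ell^\infty(I)$ to $\ell^\infty(J)$, and a \new{residuated} operator in the other direction:
\[
(A\lambda)_j=\sup_{i}(A_{ji}+\lambda_i),\qquad (A\sh\mu)_i=\inf_j(\mu_j-A_{ji}).
\]
We have $A\lambda\le\mu$ if and only if $\lambda\le A\sh\mu$. It follows that
\[
AA\sh\mu\le\mu,\qquad A\sh A\lambda\ge\lambda,\qquad AA\sh A=A,\qquad A\sh AA\sh=A\sh .
\]
Sums and scalar multiples, as in $A+\delta K$, always have their usual entrywise meaning.

The \new{finite elements} $(w_i)_{i\in I}$ are real functions on $X$ with a common Lipschitz constant. The \new{test functions} $(z_j)_{j\in J}$ are functions $X\to\R\cup\{-\infty\}$ whose suprema are real numbers. Adding constants, we may assume that $\sup w_i=\sup z_j=0$. We set
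\[
W\lambda=\sup_i(w_i+\lambda_i),\qquad (W\sh g)_i=\inf_X(g-w_i),\qquad (Z^*g)_j=\scal{z_j}{g}.
\]
The operator $A=Z^*W$ has the bounded matrix $A_{ji}=\scal{z_j}{w_i}$. The Petrov-Galerkin \new{projector} is $\Pi=WA\sh Z^*$. The method evolves in the closed set
\[
\cP=\operatorname{im}A\sh=\{\lambda\in\ell^\infty(I)\mid A\sh A\lambda=\lambda\}.
\]

\begin{lem}\label{lem-compact}
Bounded subsets of $\cP$ are relatively compact.
\end{lem}
\begin{proof}
Let $\lambda\in\cP$ and $\lambda'=W\sh W\lambda\ge\lambda$. Since $W\lambda'=W\lambda$, we have $A\lambda'=A\lambda$, and so $\lambda'\le A\sh A\lambda=\lambda$. Hence $W\sh W$ is the identity on $\cP$. Now $W$ sends bounded sets to relatively compact subsets of $C(X)$, by Ascoli's theorem, and $W\sh$ is continuous.
\end{proof}

\subsection{The time-discrete method}
The operator~\eqref{game} is $F_\delta=A\sh B^\delta$. Three choices of $B^\delta$ are proposed in~\cite{AGL04}. The \new{ideal} method uses
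\begin{equation}\label{ideal}
B^\delta_{ji}=\scal{z_j}{S^\delta w_i},
\end{equation}
so that $WF_\delta=\Pi S^\delta W$. The two \new{effective} methods use
\begin{align}
B^\delta_{ji}&=\scal{z_j}{w_i+\delta H(\cdot,\nabla w_i)},\label{eff1}\\
B^\delta_{ji}&=A_{ji}+\delta K_{ji},\qquad K_{ji}=\sup_{x\in\operatorname{arg\,max}(z_j+w_i)}H(x,\nabla w_i(x)).\label{eff2}
\end{align}
We shall treat all three through the following assumption.
\begin{itemize}
\item[(C)] There are a constant $M$ and matrices $\hat B^\delta$, $0\le\delta\le1$, whose entries are convex functions of $\delta$, such that $\|\hat B^\delta-A\|\le M\delta$, and $\|B^\delta-\hat B^\delta\|=o(\delta)$ as $\delta\to0$.
\end{itemize}

\begin{lem}\label{lem-C}
Whenever they are defined, the matrices~\eqref{eff1} and~\eqref{eff2} satisfy {\rm(C)} with $\hat B^\delta=B^\delta$. The matrices~\eqref{ideal} satisfy {\rm(C)} if the $w_i$ are semiconvex with a common constant.
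\end{lem}
\begin{proof}
In the first two cases, each entry is a supremum of affine functions of $\delta$ with uniformly bounded slopes.

In the third case, let $\Omega_i$ be the set of $C^2$ functions $\psi\le w_i$ whose first and second derivatives are bounded by $R$. For $R$ large enough, independently of $i$, we have $w_i=\sup\Omega_i$. Indeed, if $\xi$ is a subgradient of $w_i$ at $x$, the periodic function
\[
\psi(x+y)=w_i(x)+\sum_{r=1}^n\Big(\frac{\xi_r}{2\pi}\sin2\pi y_r-R'\sin^2\pi y_r\Big)
\]
touches $w_i$ from below at $x$, for some $R'$ depending only on the Lipschitz and semiconvexity constants.

Along a trajectory starting from $x$, the payoff in horizon $\delta$ with terminal reward $\psi$ is $\psi(x)+\int_0^\delta(\ell+\nabla\psi\cdot f)(x(s),u(s))\,ds$. Hence $S^\delta\psi=\psi+\delta H(\cdot,\nabla\psi)+O(\delta^2)$, uniformly in $i$ and in $\psi\in\Omega_i$. Since $S^\delta$ commutes with suprema, we can take $\hat B^\delta_{ji}=\sup_{\psi\in\Omega_i}\scal{z_j}{\psi+\delta H(\cdot,\nabla\psi)}$.
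\end{proof}

\section{The max-plus method of lines}
\subsection{Semi-discrete variational formulation}
Under (C), the map $\delta\mapsto(\hat B^\delta\lambda)_j$ is convex. We may therefore define
\begin{equation}\label{Dj}
D_j(\lambda)=\lim_{\delta\downarrow0}\frac{(B^\delta\lambda)_j-(A\lambda)_j}{\delta}
=\inf_{0<\delta\le1}\frac{(\hat B^\delta\lambda)_j-(A\lambda)_j}{\delta}\in[-M,M].
\end{equation}

\begin{defin}
A \new{subsolution} is a Lipschitz curve $\sigma$ in $\ell^\infty(I)$, defined on $[0,T]$ or on $[0,\infty)$, such that for each $j\in J$,
\begin{equation}\label{sub}
\frac{d}{dt}(A\sigma(t))_j\le D_j(\sigma(t))\quad\text{for almost every }t .
\end{equation}
\end{defin}
For the ideal method, with $g^t=W\sigma(t)$, this inequality reads
\[
\frac d{dt}\scal{z_j}{g^t}\le\frac{d}{ds}\Big|_{s=0^+}\scal{z_j}{S^sg^t}.
\]
It is the max-plus form of the semi-discrete Petrov-Galerkin equations. As in~\cite{AGL04}, equality cannot be required in general.

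\begin{thm}[Product formula]\label{th-product}
Assume {\rm(C)}, and let $\lambda^0\in\cP$. The limit
\[
\Phi^t\lambda^0=\lim_{\delta\downarrow0}F_\delta^{\lfloor t/\delta\rfloor}\lambda^0
\]
exists in the sup-norm, uniformly for bounded $t\geq0$. The curve $t\mapsto\Phi^t\lambda^0$ is the greatest subsolution $\sigma$ such that $\sigma(0)\le\lambda^0$. The maps $\Phi^t$ form a semigroup on $\cP$. They are monotone and commute with the addition of constants. If $B^\delta=\hat B^\delta$, then moreover
\begin{equation}\label{onesided}
\Phi^t\lambda^0\le F_\delta^N\lambda^0+M\sqrt{t\delta}\qquad\text{for } t=N\delta,\quad 0<\delta\le1 .
\end{equation}
\end{thm}
In particular, if the $w_i$ are semiconvex with a common constant, then $(\Pi S^{t/N})^N\Pi\phi$ converges uniformly on $X$ as $N\to\infty$, whatever the test functions.

\begin{proof}
Replacing $B^\delta$ by $\hat B^\delta$ changes the $N$th iterate by at most $N\,o(\delta)$, so we assume that $B^\delta=\hat B^\delta$. Set
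\[
\lambda^N=F_\delta^N\lambda^0,\qquad\mu^0=A\lambda^0,\qquad\mu^{N+1}=B^\delta\lambda^N .
\]
Then $\lambda^N=A\sh\mu^N$ and $\mu^{N+1}=G\mu^N$, where $G=B^\delta A\sh$. Since $\|\mu^1-\mu^0\|\le M\delta$, all the increments of both sequences have norm at most $M\delta$.

\emph{Step 1: comparison of a subsolution with the scheme.}
Let $\sigma$ be a subsolution with $\sigma(0)\le\lambda^0$, and let $\nu=A\sigma$. Since $\sigma\le A\sh\nu$, relations~\eqref{Dj} and~\eqref{sub} give
\begin{equation}\label{relax}
\delta\dot\nu_j\le(G\nu)_j-\nu_j\quad\text{almost everywhere}.
\end{equation}
Put $Q_N(t)=(t-N\delta)^2+t\delta$, so that $\delta\dot Q_N=Q_{N-1}-Q_N$. We claim that
\[
\nu(t)\le\mu^N+M\sqrt{Q_N(t)}\quad\text{for all }t\text{ and }N .
\]
For $N=0$, this follows from $\dot\nu_j\le M$. If it holds for $N-1$, then $G\nu(s)\le\mu^N+M\sqrt{Q_{N-1}(s)}$. We also have $\nu(0)\le\mu^0\le\mu^N+M\sqrt{Q_N(0)}$. Integrating~\eqref{relax} and using the concavity of the square root, we get
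\begin{align*}
\nu_j(t)-\mu_j^N&\le M\Big(e^{-t/\delta}\sqrt{Q_N(0)}+\int_0^t\frac{e^{(s-t)/\delta}}{\delta}\sqrt{Q_{N-1}(s)}\,ds\Big)\\
&\le M\Big(e^{-t/\delta}Q_N(0)+\int_0^t\frac{e^{(s-t)/\delta}}{\delta}Q_{N-1}(s)\,ds\Big)^{1/2}=M\sqrt{Q_N(t)} .
\end{align*}
This proves the claim. Applying $A\sh$, we obtain
\begin{equation}\label{compare}
\sigma(t)\le\lambda^N+M\sqrt{t\delta}\qquad\text{for }t=N\delta .
\end{equation}

\emph{Step 2: cluster points are subsolutions.}
We now write $\epsilon$ for the step of the scheme, and keep $\delta$ as a free parameter. By Lemma~\ref{lem-compact} and Ascoli's theorem, every sequence of steps $\epsilon\to0$ has a subsequence along which $t\mapsto F_\epsilon^{\lfloor t/\epsilon\rfloor}\lambda^0$ converges locally uniformly. The limit $\lambda(\cdot)$ is an $M$-Lipschitz curve in $\cP$ starting at $\lambda^0$.

Let $\epsilon\le\delta\le1$. We have $A\lambda^N=AA\sh\mu^N\le\mu^N$. By convexity in the time step,
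\[
\mu^{N+1}-\mu^N\le B^\epsilon\lambda^N-A\lambda^N\le\frac\epsilon\delta\big(B^\delta\lambda^N-A\lambda^N\big).
\]
We sum over $N$ and let $\epsilon\to0$ along the subsequence. As $\|\mu^{N+1}-A\lambda^N\|\le M\epsilon$, this gives
\[
A\lambda(t')-A\lambda(t)\le\int_t^{t'}\frac{B^\delta\lambda(s)-A\lambda(s)}{\delta}\,ds\qquad(t\le t').
\]
The integrand is continuous. At any time at which $(A\lambda)_j$ is differentiable, we divide by $t'-t$, let $t'\downarrow t$, and then take the infimum over $\delta$. We obtain~\eqref{sub}.

\emph{Step 3: conclusion.}
By~\eqref{compare}, the curve $\lambda(\cdot)$ dominates every subsolution which starts below $\lambda^0$. It is thus the greatest such subsolution. Hence the cluster point is unique, and the whole family converges. The properties of $\Phi^t$ follow from those of the iterates of $F_\delta$ and from nonexpansiveness. Finally,~\eqref{onesided} is a case of~\eqref{compare}.
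\end{proof}

The restriction $\lambda^0\in\cP$ is harmless. For any bounded $\lambda$, the vectors $F_\delta\lambda$ and $F_\delta(A\sh A\lambda)$ differ by $O(\delta)$. So, for $t>0$, the scheme started at $\lambda$ converges to $\Phi^tA\sh A\lambda$.

Lipschitz continuity of the elements is not enough for the ideal method. Take the transport semigroup $S^tw=w(\cdot+t)$ on the circle, a single element equal to $x\sin\log|x|$ near $0$, and a single test function, equal to $0$ at $0$ and to $-\infty$ elsewhere. Then $F_\delta^N\lambda=\lambda+N\delta\sin\log\delta$, and there is no limit.

\subsection{The differential equation for finite families}
Let now $I=\{1,\dots,p\}$ and $J=\{1,\dots,q\}$. Assumption (C) then means that
\[
B^\delta=A+\delta K+o(\delta)
\]
for some real matrix $K$. We allow arbitrary real $q\times p$ matrices $A$ and $K$. Every such pair occurs for the transport semigroup on the circle: take test functions concentrated at distinct points $x_j$, and smooth elements with $w_i(x_j)=A_{ji}$ and $w_i'(x_j)=K_{ji}$. We write $\omega=\max K-\min K$.

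We call the elements of $J$ \new{rows} and those of $I$ \new{columns}. The \new{slacks} and the \new{contact graph} of $\lambda\in\R^p$ are
\[
s_{ji}(\lambda)=(A\lambda)_j-A_{ji}-\lambda_i\ge0,\qquad\Gamma(\lambda)=\{(j,i)\mid s_{ji}(\lambda)=0\}.
\]
In this bipartite graph no row is isolated, and $\lambda\in\cP$ if and only if no column is isolated. Modulo constants, $\cP$ is a tropical polytope, and the sets on which $\Gamma(\lambda)$ is constant are its relatively open \new{cells}~\cite{DS}. We denote by $\Gamma_j$ the set of neighbours of row $j$ in a graph $\Gamma$. Then
\begin{equation}\label{Dfinite}
D_j(\lambda)=\max_{k\in\Gamma_j(\lambda)}K_{jk},
\end{equation}
so that $\Phi^t$ depends only on $A$ and $K$.

For a graph $\Gamma\subset J\times I$ without isolated nodes, we define the \new{velocities} of the columns and of the rows by
\begin{equation}\label{chi}
\chi_i(\Gamma)=\max_{\substack{Y\subset I\\ i\in Y}}\ \min_{\substack{j\in J\\ \Gamma_j\cap Y\ne\emptyset}}\ \max_{k\in\Gamma_j\cap Y}K_{jk},
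\qquad\bar\chi_j(\Gamma)=\max_{k\in\Gamma_j}\chi_k(\Gamma).
\end{equation}
Every velocity is an entry of $K$. One might have expected the value of a general mean payoff game on $\Gamma$, which would be an average of entries. The simplification comes from the fact that each player can undo the move of the other, as in parity games on undirected bipartite graphs~\cite{BS}.

The velocities are computed in polynomial time by the following \new{elimination procedure}.
\begin{enumerate}
\item Start with $Y=I$. Perform one \new{phase} for each value $\theta$ taken by the entries of $K$, in increasing order.
\item In phase $\theta$, sweep $p+1$ times through the rows $1,\dots,q$.
\item When row $j$ is visited, it \new{fires} if $K_{jk}\le\theta$ for all $k\in\Gamma_j\cap Y$, this set being possibly empty. In that case, remove $\Gamma_j\cap Y$ from $Y$.
\end{enumerate}
At each visit, we record the number of removed columns if the row fires, and the number $p+1$ otherwise. This gives a word $\tau(\Gamma)$, whose length does not depend on $\Gamma$. We order words lexicographically. Two runs are \new{identical} if, at each visit, the row fires in both or in neither, and the same columns are removed.

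\begin{lem}\label{lem-elim}
Let $\Gamma$ have no isolated node.
\begin{itemize}
\item[(a)] Every row $j$ has a neighbour $k$ such that $K_{jk}\ge\chi_k=\bar\chi_j$.
\item[(b)] Column $i$ is removed in phase $\chi_i$, and row $j$ first fires in phase $\bar\chi_j$.
\item[(c)] The graph $\Gamma'=\{(j,k)\in\Gamma\mid\chi_k=\bar\chi_j\}$ has no isolated node, and the runs on $\Gamma$ and on $\Gamma'$ are identical.
\item[(d)] If $\Gamma\subset\tilde\Gamma$, then either the two runs are identical, or $\tau(\Gamma)<\tau(\tilde\Gamma)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Choose $i\in\Gamma_j$ with $\chi_i=\bar\chi_j$, and a set $Y$ attaining the maximum which defines $\chi_i$. There is $k\in\Gamma_j\cap Y$ with $K_{jk}\ge\chi_i$. The same set $Y$ shows that $\chi_k\ge\chi_i$, and so $\chi_k=\bar\chi_j$.

(b) Fix $\theta$, and consider the visits up to the end of phase $\theta$. As long as $Y\supset\{\chi>\theta\}$, part (a) prevents the rows with $\bar\chi_j>\theta$ from firing. Only these rows are adjacent to $\{\chi>\theta\}$, so the inclusion persists.

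A sweep which removes nothing is repeated unchanged until the end of the phase. Hence the last sweep of phase $\theta$ removes nothing. Each row adjacent to the remaining set $Y$ therefore has a neighbour $k\in Y$ with $K_{jk}>\theta$, which gives $\chi>\theta$ on $Y$. Thus $Y=\{\chi>\theta\}$ during the last sweep, and every row with $\bar\chi_j\le\theta$ fires in it.

(c) No row is isolated in $\Gamma'$, by (a). If row $j$ removes column $i$, then $\bar\chi_j\le\chi_i$ by (b), so $(j,i)\in\Gamma'$. Suppose that the two runs agree before a visit to row $j$ in phase $\theta$. At that moment $\{\chi>\theta\}\subset Y\subset\{\chi\ge\theta\}$. If $\bar\chi_j>\theta$, the edge given by (a) lies in $\Gamma'$ and prevents firing in both runs. If $\bar\chi_j\le\theta$, then $\Gamma_j\cap Y=\Gamma'_j\cap Y$. In both cases the runs agree at this visit.

(d) Consider the first visit at which the runs differ. If the row fires for $\tilde\Gamma$, then it fires for $\Gamma$ and removes a proper subset of the same columns. If it does not fire for $\tilde\Gamma$, then it must fire for $\Gamma$. In both cases the number recorded for $\Gamma$ is smaller.
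\end{proof}

\begin{thm}[Exact integration]\label{th-flow}
Let $A$ and $K$ be real $q\times p$ matrices, and let $\lambda^0\in\cP$. Then $\lambda(t)=\Phi^t\lambda^0$ is the unique continuous piecewise affine curve in $\cP$ whose right derivative satisfies
\begin{equation}\label{ode}
\dot\lambda(t)=\chi\big(\Gamma(\lambda(t))\big)\quad\text{for all }t\ge0,\qquad\lambda(0)=\lambda^0 .
\end{equation}
It has finitely many pieces on $[0,\infty)$, and it never returns to a cell that it has left. If $B^\delta=A+\delta K$, there are constants $C$ and $\delta_0>0$, depending on $A$, $K$ and $\lambda^0$, such that
\begin{equation}\label{rate}
\sup_{N\ge0}\|F_\delta^N\lambda^0-\lambda(N\delta)\|\le C\delta\qquad\text{for }0<\delta\le\delta_0 .
\end{equation}
\end{thm}
\begin{proof}
If two piecewise affine solutions of~\eqref{ode} agree at some time, they agree just after it. This gives uniqueness. We shall construct a solution and prove~\eqref{rate} for it, which identifies it with $\Phi^t\lambda^0$.

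\emph{Construction.} Put $t_0=0$, and suppose that $\lambda(t_r)\in\cP$ is known. Let $\Gamma$ be its contact graph, with $\chi$, $\bar\chi$ and $\Gamma'$ as above. The affine functions
\begin{equation}\label{slacks}
t\mapsto s_{jk}(\lambda(t_r))+(t-t_r)(\bar\chi_j-\chi_k)
\end{equation}
vanish identically for $(j,k)\in\Gamma'$. The others are positive just after $t_r$. Let $t_{r+1}\in(t_r,\infty]$ be the first later time at which one of these others vanishes. Up to that time, set $\lambda(t)=\lambda(t_r)+(t-t_r)\chi$.

Since $\Gamma'$ has no isolated node, we have $(A\lambda(t))_j=(A\lambda(t_r))_j+(t-t_r)\bar\chi_j$, the functions~\eqref{slacks} are the slacks of $\lambda(t)$, and $\lambda(t)\in\cP$. The contact graph equals $\Gamma'$ on $(t_r,t_{r+1})$. By Lemma~\ref{lem-elim}(b,c), equation~\eqref{ode} holds on $[t_r,t_{r+1})$, and $\tau(\Gamma(\lambda(t)))$ is constant there.

If $t_{r+1}<\infty$, the graph $\tilde\Gamma=\Gamma(\lambda(t_{r+1}))$ contains $\Gamma'$ and an edge $(j,k)$ with $\chi_k>\bar\chi_j$. But $\chi_k(\tilde\Gamma)\le\bar\chi_j(\tilde\Gamma)$ by definition. By Lemma~\ref{lem-elim}(b), the runs on $\Gamma'$ and $\tilde\Gamma$ are not identical, and by (d), $\tau(\tilde\Gamma)>\tau(\Gamma')$. So no cell is visited twice, and $t_{e+1}=\infty$ for some $e$.

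\emph{Proof of~\eqref{rate}.} We may assume that $\omega>0$, since otherwise the scheme and the curve are the same translation. Let $\gamma$ be the least positive difference between two entries of $K$, and put $\beta=p\omega/\gamma$. Write $y^N=\lambda(N\delta)$. Call step $N$ \new{good} if $[N\delta,(N+1)\delta]$ is at distance at least $\beta\delta$ from each of $t_0,\dots,t_e$.

At most $(e+1)(2\beta+2)$ steps are not good. For any step, both $F_\delta y^N$ and $y^{N+1}$ lie between $y^N+\delta\min K$ and $y^N+\delta\max K$, so that $\|F_\delta y^N-y^{N+1}\|\le\omega\delta$.

On each interval $(t_r,t_{r+1})$, a slack is either constant or has a slope of absolute value at least $\gamma$. Choose $\delta_0$ so that the finitely many positive constant slacks are at least $p\omega\delta_0$. Then, at a good step, all positive slacks of $y^N$ are at least $p\omega\delta$.

Fix one of these intervals, with contact graph $\Gamma$, and a good step $N$ in it. By Lemma~\ref{lem-elim}(a), $(B^\delta y^N)_j\ge(Ay^N)_j+\delta\bar\chi_j=(Ay^{N+1})_j$. Hence
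\begin{equation}\label{low}
F_\delta y^N\ge y^{N+1}.
\end{equation}
Let $\rho_i\in\{0,\dots,p-1\}$ be the number of columns removed strictly before column $i$ in the run on $\Gamma$. Let $j$ be the row which removes $i$. We claim that, for every column $k$,
\[
-s_{jk}(y^N)+\delta(K_{jk}+\omega\rho_k)\le\delta(\chi_i+\omega\rho_i).
\]
If $k$ is removed together with $i$, then $\rho_k=\rho_i$ and $K_{jk}\le\chi_i$. Any other $k\in\Gamma_j$ was removed earlier, so $\rho_k\le\rho_i-1$, while $K_{jk}\le\chi_i+\omega$. If $k\notin\Gamma_j$, then $s_{jk}(y^N)\ge p\omega\delta$ and $K_{jk}+\omega\rho_k\le\chi_i+p\omega$. This proves the claim. Choosing this row $j$ in~\eqref{game}, and using $s_{ji}(y^N)=0$, we get
\begin{equation}\label{up}
F_\delta(y^N+\delta\omega\rho)\le y^{N+1}+\delta\omega\rho .
\end{equation}
The good steps of the interval are consecutive, say $N_1\le N<N_2$, where $N_2$ may be infinite. By~\eqref{low}, \eqref{up} and monotonicity,
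\[
y^N\le F_\delta^{N-N_1}y^{N_1}\le y^N+p\omega\delta\qquad\text{for all integers }N\in[N_1,N_2].
\]
By nonexpansiveness, the errors of the $e+1$ intervals and of the remaining steps at most add up. Thus~\eqref{rate} holds with $C=(e+1)(p+2\beta+2)\omega$.
\end{proof}

We call $t_1,\dots,t_e$ the \new{events} of the trajectory. The construction above is an algorithm, which passes from one event to the next in a number of arithmetic operations polynomial in $p$ and $q$. It also solves the stationary problem.

\begin{cor}\label{cor-ergodic}
For $t\ge t_e$, all coordinates of $\lambda(t)$ have the same velocity
\[
\bar K=\max_{\sigma\in\R^p}\ \min_{j\in J}\ \max_{k\in\Gamma_j(\sigma)}K_{jk}.
\]
\end{cor}
\begin{proof}
On $\cP$ we have $\lambda_i-\lambda_k\le\max_j(A_{jk}-A_{ji})$. So all coordinates have the same velocity $\theta$ on the last piece. By Lemma~\ref{lem-elim}(a), $\theta\le\min_jD_j(\lambda(t_e))\le\bar K$. Conversely, take any $\sigma\in\R^p$, and subtract a constant so that $\sigma\le\lambda^0$. The curve $\sigma+t\min_jD_j(\sigma)$ is a subsolution, so it stays below $\lambda(t)$. Hence $\min_jD_j(\sigma)\le\theta$.
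\end{proof}

In particular, $\bar K\ge0$ if and only if the max-plus inequalities
\[
\max_{k:\,K_{jk}<0}(A_{jk}+\sigma_k)\le\max_{k:\,K_{jk}\ge0}(A_{jk}+\sigma_k),\qquad j\in J,
\]
have a finite solution. So, although the instantaneous velocity is elementary, the final velocity is governed by a mean payoff game~\cite{AGG}.

\subsection{The number of events in dimension one}
Suppose that $w_i=z_i=-(\cdot-ih)^2/(2c)$ on the real line. Then $A_{jk}=-(j-k)^2h^2/(4c)$, and the following strict Monge condition holds with $a=h^2/(2c)$:
\begin{equation}\label{monge}
a_{jk}:=A_{jk}+A_{j+1,k+1}-A_{j+1,k}-A_{j,k+1}\ge a>0\qquad(j<q,\ k<p).
\end{equation}

\begin{thm}\label{th-monge}
If~\eqref{monge} holds, then for every $K$ and every $\lambda^0\in\cP$, the number of events in $[0,T]$ is at most $p+p^3q+p\,\omega T/a$.
\end{thm}
The proof uses a max-plus form of the variation diminishing property of totally positive matrices~\cite{Karlin}.

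\begin{proof}
By~\eqref{monge}, a contact graph cannot contain both $(j,k)$ and $(j',k')$ with $j<j'$ and $k>k'$. It is therefore a chain for the product order.

\emph{Sign changes.} For a vector $y$, let $\sg(y)$ be the alternating word obtained from the signs of its coordinates by deleting zeros and merging consecutive equal signs. Given $\lambda$ and $\lambda'$, choose $k(j)\in\Gamma_j(\max(\lambda,\lambda'))$. The map $k(\cdot)$ is nondecreasing. If $(A\lambda)_j-(A\lambda')_j$ is nonzero, then $\lambda_{k(j)}-\lambda'_{k(j)}$ has the same sign. Hence $\sg(A\lambda-A\lambda')$ is a subword of $\sg(\lambda-\lambda')$.

The same holds for $A+\delta K$ when $\delta$ is small, and, by transposition, for $A\sh$. It thus holds for the iterates of $F_\delta=A\sh(A+\delta K)$. It holds for their limit $\Phi^t$ as well, since strict signs persist under small perturbations. We apply this to $\lambda(s+\epsilon)$ and $\lambda(s)+\epsilon\theta$, for small $\epsilon>0$, and find that
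\begin{equation}\label{sturm}
\sg(\dot\lambda(t)-\theta)\text{ is a subword of }\sg(\dot\lambda(s)-\theta)\qquad(s\le t,\ \theta\in\R).
\end{equation}
Let $\Theta$ be the set of midpoints between consecutive values of the entries of $K$. Let $V(t)$ be the sum, over $\theta\in\Theta$, of the lengths of the words $\sg(\dot\lambda(t)-\theta)$. The integer $V(t)$ is nonincreasing and lies in $[0,p^2q]$.

\emph{Gaps.} For $\lambda\in\cP$, the chain $\Gamma(\lambda)$ goes from $(1,1)$ to $(q,p)$ by steps $(1,0)$, $(0,1)$ or $(1,1)$. We say that the \new{gap} $(j,k)$ is open if the chain steps from $(j,k)$ to $(j+1,k+1)$. For each $k$, at most one gap is open at a time.

Each of the two edges of an open gap is the only edge of its row or of its column. So these edges persist at nearby points of $\cP$, and the gap remains open at nearby times. We call \new{spell} a gap together with a maximal time interval on which it is open. An event adds an edge to the chain, which is possible only inside a gap. Therefore every event ends a spell.

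During a spell, $s_{j+1,k}$ and $s_{j,k+1}$ are positive with sum $a_{jk}$, and $s_{j+1,k}$ differs from $\lambda_{k+1}-\lambda_k$ by a constant. At a finite end point which does not belong to the spell, $s_{j+1,k}$ equals $0$ or $a_{jk}$. We sort the spells ending in $[0,T]$ into three classes.

First, at most $p$ spells contain the time $0$.

Second, if $s_{j+1,k}$ goes from $0$ to $a_{jk}$, or from $a_{jk}$ to $0$, the spell lasts at least $a/\omega$. There are at most $p\,\omega T/a$ such spells.

In each remaining spell, $\dot\lambda_{k+1}-\dot\lambda_k$ takes both signs. So, at some interior time $t$, it jumps from a nonzero value to a value which is zero or of the opposite sign. Choose $\theta\in\Theta$ between $\dot\lambda_k(t^-)$ and $\dot\lambda_{k+1}(t^-)$. Near $t$, the contact graph splits into two blocks at the gap, and~\eqref{chi} can be computed in each block separately. By the uniqueness in Theorem~\ref{th-flow}, the vectors $(\lambda_i)_{i\le k}$ and $(\lambda_i)_{i>k}$ follow, near $t$, the flows of the two diagonal blocks of $(A,K)$. Hence~\eqref{sturm} applies to each of them.

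Just before $t$, the word $\sg(\dot\lambda-\theta)$ is the concatenation of the words of the two blocks, without merging. If its length did not drop at $t$, both of these words would be unchanged. The signs of $\dot\lambda_k-\theta$ and $\dot\lambda_{k+1}-\theta$ would then be unchanged, contrary to the choice of $t$. Thus $V$ drops at $t$. There are at most $p^2q$ such times, and each lies in at most $p$ spells.
\end{proof}

We do not know whether a similar bound holds for regular grids in higher dimension.

\subsection{Comparison with max-plus linear methods}
Consider finitely many elements $w_1,\dots,w_p$. After discarding repetitions, we may assume that no two of them differ by a constant. The method of Fleming and McEneaney, as formulated in~\cite{AGL04}, approximates $v(\cdot,N\delta)$ by $WR_\delta^N\alpha$. Here $\alpha=W\sh\phi$, the power is taken in the max-plus sense, and $(R_\delta)_{ik}=\inf_X(S^\delta w_k-w_i)$. As $\delta\to0$, the matrix $R_\delta$ tends to the matrix $E$ given by $E_{ik}=\inf_X(w_k-w_i)$. This is the only property that we use.

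\begin{prop}\label{prop-linear}
Let $R$ be a real $p\times p$ matrix. If $\epsilon=\|R-E\|$ is small enough, then
\[
0\le WR^N\alpha-\max_i\big(w_i+\alpha_i+NR_{ii}\big)\le4p\epsilon\qquad\text{for all }N\ge0 .
\]
\end{prop}
\begin{proof}
The entry $(R^N)_{ik}$ is the maximal weight of a path of length $N$ from $i$ to $k$. Constant paths give the first inequality.

We have $E_{ii}=0$ and $E_{il}+E_{lk}\le E_{ik}$. Moreover, there is $\eta>0$ such that $E_{ik}+E_{ki}\le-\eta$ whenever $i\ne k$. Assume that $2p\epsilon\le\eta$. Given a path of length $N$ from $i$ to $k$, let $l$ be a node of the path which maximizes $R_{ll}$. Note that $R_{ll}\ge-\epsilon$. Cut the path at $l$, and decompose each half into an elementary path and elementary circuits.

A loop has weight at most $R_{ll}$. A circuit of length $m\in[2,p]$ has weight at most $-\eta+m\epsilon\le mR_{ll}$. An elementary path of length $m$ from $i$ to $l$ has weight at most $E_{il}+mR_{ll}+2p\epsilon$, and similarly from $l$ to $k$. The total weight is thus at most $E_{il}+E_{lk}+NR_{ll}+4p\epsilon$. We conclude by using $w_i+E_{il}\le w_l$ and $E_{lk}+\alpha_k\le\alpha_l$.
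\end{proof}

The maximum in Proposition~\ref{prop-linear} is a convex function of $N$. Consequently, for every finite family of elements,
\begin{equation}\label{barrier}
\liminf_{\delta\to0}\ \max_{N\delta\le T}\|WR_\delta^N\alpha-v(\cdot,N\delta)\|\ \ge\ \frac12\sup_{x\in X}\Big(v(x,\tfrac T2)-\frac{v(x,0)+v(x,T)}2\Big).
\end{equation}
The right-hand side does not depend on the elements, so no refinement of the mesh can reduce it. We show next that the flow $\Phi^t$ has no such defect.

\section{Error analysis}
In this section $H:X\times\R^n\to\R$ is any locally Lipschitz function. It need not be convex in $\xi$.

Let $\mathcal G\subset\R^n$ be a $\Z^n$-periodic set with finite image in $X$, such that every point of $\R^n$ is within distance $h$ of $\mathcal G$. Let $d$ be the distance on $X$, and let $c>0$. We take as finite elements, and also as test functions,
\[
w_y=z_y=-\frac{d(\cdot,y)^2}{2c},\qquad y\in\mathcal G/\Z^n .
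\]
We identify vectors with periodic functions on $\mathcal G$. The maximum of $z_y+w_{y'}$ is attained at the midpoints of the shortest segments from $y$ to $y'$, near which both functions are smooth. So~\eqref{eff2} defines a matrix $K$, and
\begin{equation}\label{quadratic}
(A\lambda)(y)=\max_{y'\in\mathcal G}\Big(\lambda(y')-\frac{|y-y'|^2}{4c}\Big),\qquad
D_y(\lambda)=\max_{y'}H\Big(\frac{y+y'}2,\frac{y'-y}{2c}\Big).
\end{equation}
The second maximum is over the points $y'$ which attain the first one. We define
\[
v_h^t=W\Phi^t\lambda^0,\qquad\lambda^0=A\sh Z^*\phi .
\]

\begin{thm}\label{th-error}
Let $v$ be a Lipschitz viscosity solution of~\eqref{HJ} on $X\times[0,T]$, with Lipschitz constant $L$ in $x$. Let $\Lambda$ be such that
\[
|H(x,\xi)-H(x',\xi')|\le\Lambda(|x-x'|+|\xi-\xi'|)\qquad\text{for }|\xi|,|\xi'|\le L+1 .
\]
If $h\le c$, then for $0\le t\le T$,
\[
\|v_h^t-v(\cdot,t)\|\le\frac32cL^2+Lh+\frac{h^2}{2c}+\kappa t,\qquad\kappa=\Lambda\Big(3cL+h+\frac hc\Big).
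\]
For $h\le1$ and $c=\sqrt h$, the error is $O\big((1+t)\sqrt h\big)$.
\end{thm}
\begin{proof}
We begin with a consequence of the choice of $\mathcal G$. Let $x,\zeta\in\R^n$. Suppose that $\eta$ minimizes $|\cdot-x|^2+|\cdot-\zeta|^2$ over $\mathcal G$, and that $|x-\eta|\le2cL$. Then $\eta$ is a point of $\mathcal G$ nearest to $(x+\zeta)/2$, so that $|(x-\eta)-(\eta-\zeta)|\le2h$. It follows that $|x-(\eta+\zeta)/2|\le3cL+h$, and that, for either choice of sign,
\begin{equation}\label{consistent}
\Big|H\Big(x,\pm\frac{x-\eta}{2c}\Big)-H\Big(\frac{\eta+\zeta}2,\pm\frac{\eta-\zeta}{2c}\Big)\Big|\le\kappa .
\end{equation}

We shall use the classical sup- and inf-convolutions
\[
v^+(y,t)=\max_{x\in\R^n}\Big(v(x,t)-\frac{|x-y|^2}{4c}\Big),\qquad
v^-(y,t)=\min_{x\in\R^n}\Big(v(x,t)+\frac{|x-y|^2}{4c}\Big).
\]
They are Lipschitz, and $v-cL^2\le v^-\le v\le v^+\le v+cL^2$. Any optimal point $x$ satisfies $|x-y|\le2cL$. If $v^+(y,\cdot)$ is differentiable at $t\in(0,T)$, then $((x-y)/(2c),\partial_tv^+(y,t))$ belongs to the superdifferential of $v$ at $(x,t)$. A symmetric statement holds for $v^-$. Hence, at times of differentiability and for the respective optimal points,
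\begin{equation}\label{visc}
\partial_tv^+(y,t)\le H\Big(x,\frac{x-y}{2c}\Big),\qquad\partial_tv^-(y,t)\ge H\Big(x,\frac{y-x}{2c}\Big).
\end{equation}
Finally, $W(\phi|_{\mathcal G}-cL^2/2)\le\phi$ and $Z^*\phi\le\phi|_{\mathcal G}+cL^2/2$. Therefore
\begin{equation}\label{initial}
\lambda^0\ge\phi-\tfrac12cL^2\quad\text{and}\quad A\lambda^0\le\phi+\tfrac12cL^2\quad\text{on }\mathcal G .
\end{equation}
Write $\lambda(t)=\Phi^t\lambda^0$. Only finitely many Lipschitz functions of time occur below, and we work at times at which all of them are differentiable.

\emph{Lower bound.} Let $\sigma(t)$ be the restriction of $v^+(\cdot,t)$ to $\mathcal G$, and fix $y\in\mathcal G$. Let $y'$ attain the maximum in $(A\sigma(t))(y)$, and let $x$ attain the maximum in $v^+(y',t)$. The pair $(y',x)$ is jointly optimal, so $y'$ minimizes $|\cdot-x|^2+|\cdot-y|^2$ over $\mathcal G$. By~\eqref{visc}, \eqref{consistent} and~\eqref{quadratic},
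\[
\frac d{dt}(A\sigma)(y)=\partial_tv^+(y',t)\le H\Big(\frac{y+y'}2,\frac{y'-y}{2c}\Big)+\kappa\le D_y(\sigma)+\kappa .
\]
Thus $\sigma(t)-\kappa t-\frac32cL^2$ is a subsolution. It starts below $\lambda^0$, by~\eqref{initial}. Theorem~\ref{th-product} gives
\begin{equation}\label{lowergrid}
\lambda(t)\ge v(\cdot,t)-\tfrac32cL^2-\kappa t\quad\text{on }\mathcal G .
\end{equation}

\emph{Upper bound.} Put $\mu=A\lambda$ and $m(t)=\max_{y\in\mathcal G}(\mu(y,t)-v^-(y,t))$. By~\eqref{initial}, $m(0)\le\frac32cL^2$. Let $y$ attain the maximum in $m(t)$, let $x$ attain the minimum in $v^-(y,t)$, and let $y'$ attain the maximum in $D_y(\lambda(t))$. For every $\eta\in\mathcal G$,
\[
\lambda(y',t)-\frac{|\eta-y'|^2}{4c}\le\mu(\eta,t)\le m(t)+v(x,t)+\frac{|\eta-x|^2}{4c},
\]
with equality throughout when $\eta=y$. So $y$ minimizes $|\cdot-x|^2+|\cdot-y'|^2$ over $\mathcal G$. Since $\lambda$ is a subsolution,~\eqref{visc} and~\eqref{consistent} give, for almost every $t$,
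\[
\dot m(t)=\partial_t\mu(y,t)-\partial_tv^-(y,t)\le H\Big(\frac{y+y'}2,\frac{y'-y}{2c}\Big)-H\Big(x,\frac{y-x}{2c}\Big)\le\kappa .
\]
Hence
\begin{equation}\label{uppergrid}
\mu(\cdot,t)\le v(\cdot,t)+\tfrac32cL^2+\kappa t\quad\text{on }\mathcal G .
\end{equation}

\emph{Conclusion.} Given $x\in\R^n$, choose $y\in\mathcal G$ with $|x-y|\le h$. Since $v_h^t=W\lambda(t)$ and $\mu(\cdot,t)=Z^*v_h^t$, we have
\[
\lambda(y,t)-\frac{h^2}{2c}\le v_h^t(x)\le\mu(y,t)+\frac{h^2}{2c}.
\]
The result follows from~\eqref{lowergrid} and~\eqref{uppergrid}.
\end{proof}

Suppose that the stationary equation $H(x,\nabla g)=\bar H$ has an $L$-Lipschitz viscosity solution $g$. Applying the theorem to $v=g+t\bar H$ and letting $t\to\infty$, we get $|\bar K-\bar H|\le\kappa$. So, for $c=\sqrt h$, the final velocity of Corollary~\ref{cor-ergodic} approximates the ergodic constant within $O(\sqrt h)$.

\section{Examples}
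\begin{exmp}[Transport]
On the circle, let $H(x,\xi)=\xi$, $\phi(x)=\cos2\pi x$ and $T=1$, so that $v(x,t)=\cos2\pi(x+t)$. The right-hand side of~\eqref{barrier} equals $1$. As $\delta\to0$, the linear method is therefore no more accurate than the zero function, for any fixed finite family of elements. The method of lines of Theorem~\ref{th-error} has error $O(\sqrt h)$.
\end{exmp}

\begin{exmp}[Linear quadratic problem]
The first example of~\cite{AGL04} is posed on $\R$, with $H(x,\xi)=(\xi^2-bx^2)/2$ and $b=0.3$. The elements and the test functions are $-(x-y)^2/2$, where $y$ runs through a finite regular grid containing $0$. The matrices of~\eqref{eff2} are
\[
A_{yy'}=-\frac{(y-y')^2}4,\qquad K_{yy'}=\frac{(y'-y)^2-b(y+y')^2}8 ,
\]
and Theorems~\ref{th-flow} and~\ref{th-monge} apply to them.

Let us show that $\bar K=0$ whenever $0\le b\le1$. Given $\sigma$, choose in each row $y$ a column $y'$ attaining the maximum in~\eqref{Dfinite}. This is a nondecreasing map of a finite chain to itself, so it has a fixed point $y$, and $K_{yy}\le0$. Thus $\bar K\le0$. If the coordinate of $\sigma$ at $0$ is large enough, every row is in contact with the column $0$, and $K_{y0}=(1-b)y^2/8\ge0$. Thus $\bar K\ge0$. The method of lines therefore becomes stationary in finite time, and it has the exact growth rate $0$ on every such grid.
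\end{exmp}

\begin{exmp}[Exponentially many events]\label{ex-exp}
Following the idea of~\cite{FIS}, we define, for $0\le t\le2$ and $0\le r<m$,
\[
a_0=0,\quad b_0=t-1,\quad a_{r+1}=\min(a_r,b_r),\quad b_{r+1}=\max(a_r,b_r)-2^{-r-1}.
\]
These $p=2m+2$ functions have slopes in $\{0,1\}$, and form a curve $\sigma(t)$ in $\R^p$. Since $b_{r+1}-a_{r+1}=|b_r-a_r|-2^{-r-1}$, the function $b_m-a_m$ has $2^m$ affine pieces.

We index the columns by the symbols $a_r,b_r$, and we create one row for each of the inequalities
\[
a_{r+1}\le a_r,\qquad a_{r+1}\le b_r,\qquad b_{r+1}+2^{-r-1}\le\max(a_r,b_r).
\]
For a variable occurring in the inequality, the entry of $A$ is the constant added to it. The entry of $K$ is $0$ if the variable is on the left, and $1$ if it is on the right. We add two more rows, one with $(A,K)=(0,0)$ in column $a_0$, the other with $(A,K)=(0,1)$ in column $b_0$. All remaining entries are $(A,K)=(-R,0)$.

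Every column has a contact at $t=0$, so $\sigma(0)\in\cP$. Let $\lambda(t)=\Phi^t\sigma(0)$. Both $\sigma$ and $\lambda$ have slopes in $[0,1]$. So, for $R$ large, the entries $-R$ are never in contact along either curve on $[0,2]$.

The curve $\sigma$ is a subsolution, because each inequality row has a contact on its right-hand side. Hence $\sigma\le\lambda$. The two extra rows give the reverse inequality in the columns $a_0$ and $b_0$. Suppose that $\lambda=\sigma$ in the columns $a_r$ and $b_r$, and let $j$ be one of the three rows above. While $(A\lambda)_j$ exceeds the right-hand side of the inequality, we have $D_j(\lambda)=0$, so $(A\lambda)_j$ cannot increase. This right-hand side is nondecreasing, and it equals $(A\lambda)_j$ at $t=0$. Therefore $(A\lambda)_j$ never exceeds it, which gives $\lambda\le\sigma$ in the columns $a_{r+1}$ and $b_{r+1}$.

By induction, $\lambda=\sigma$ on $[0,2]$. With $2m+2$ finite elements and $3m+2$ test functions, the trajectory has at least $2^m-1$ events.
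\end{exmp}

\begin{thebibliography}{99}
\bibitem{AGG} M. Akian, S. Gaubert and A. Guterman, \emph{Tropical polyhedra are equivalent to mean payoff games}, Internat. J. Algebra Comput. 22 (2012); arXiv:0912.2462.
\bibitem{AGL04} M. Akian, S. Gaubert and A. Lakhoua, \emph{A max-plus finite element method for solving finite horizon deterministic optimal control problems}, MTNS 2004; arXiv:math/0404184.
\bibitem{AGL05} M. Akian, S. Gaubert and A. Lakhoua, \emph{The max-plus finite element method for optimal control problems: further approximation results}, CDC-ECC 2005; arXiv:math/0509250.
\bibitem{AGL08} M. Akian, S. Gaubert and A. Lakhoua, \emph{The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis}, SIAM J. Control Optim. 47 (2008), 817--848.
\bibitem{BS} D. Berwanger and O. Serre, \emph{Parity games on undirected graphs}, Inform. Process. Lett. 112 (2012), 928--932.
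\bibitem{CGQ} G. Cohen, S. Gaubert and J.-P. Quadrat, \emph{Kernels, images and projections in dioids}, Proceedings of WODES'96, Edinburgh, 1996.
\bibitem{CL} M. G. Crandall and P.-L. Lions, \emph{Two approximations of solutions of Hamilton-Jacobi equations}, Math. Comp. 43 (1984), 1--19.
\bibitem{CT} M. G. Crandall and L. Tartar, \emph{Some relations between nonexpansive and order preserving mappings}, Proc. Amer. Math. Soc. 78 (1980), 385--390.
\bibitem{DS} M. Develin and B. Sturmfels, \emph{Tropical convexity}, Doc. Math. 9 (2004), 1--27.
\bibitem{FIS} J. Fearnley, R. Ibsen-Jensen and R. Savani, \emph{One-clock priced timed games are PSPACE-hard}, LICS 2020; arXiv:2001.04458.
\bibitem{FM} W. H. Fleming and W. M. McEneaney, \emph{A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering}, SIAM J. Control Optim. 38 (2000), 683--710.
\bibitem{GKK} V. A. Gurvich, A. V. Karzanov and L. G. Khachiyan, \emph{Cyclic games and an algorithm to find minimax cycle means in directed graphs}, USSR Comput. Math. Math. Phys. 28 (1988), 85--91.
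\bibitem{HIM} T. D. Hansen, R. Ibsen-Jensen and P. B. Miltersen, \emph{A faster algorithm for solving one-clock priced timed games}, CONCUR 2013.
\bibitem{Karlin} S. Karlin, \emph{Total positivity}, Stanford University Press, 1968.
\bibitem{KaMa} T. Kato and K. Masuda, \emph{Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals}, J. Math. Soc. Japan 30 (1978), 169--178.
\bibitem{KM} V. N. Kolokoltsov and V. P. Maslov, \emph{Idempotent analysis and its applications}, Kluwer, 1997.
\bibitem{MS} M. Matolcsi and R. Shvidkoy, \emph{Trotter's product formula for projections}, Arch. Math. 81 (2003), 309--317.
\bibitem{MO} I. Miyadera and S. Oharu, \emph{Approximation of semi-groups of nonlinear operators}, T\^ohoku Math. J. 22 (1970), 24--47.
\bibitem{Ohl} P. Ohlmann, \emph{The GKK algorithm is the fastest over simple mean-payoff games}, arXiv:2110.04533.
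\bibitem{Sorin} S. Sorin, \emph{Limit value of dynamic zero-sum games with vanishing stage duration}, arXiv:1603.09089.
\bibitem{SV} S. Sorin and G. Vigeral, \emph{Operator approach to values of stochastic games with varying stage duration}, arXiv:1502.04000.
\end{thebibliography}
\end{document}
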